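# Optimality in the General Sense for Block Search with Arbitrary Block Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search for the maximum of a unimodal function is optimal in the general sense if it minimizes the largest ratio, over all stopping steps, between its error and the best error for that step. Chen and Huang treated constant odd blocks within the class of basic policies and raised the problem for arbitrary block sizes $k_n$. We study it over all deterministic policies, the sizes being known in advance. For any finite number $N$ of steps, the optimal ratio and an optimal policy are computed exactly, in time polynomial in $\sum_{n\le N}\log(k_n+1)$. More generally, we decide which finite sequences of errors can be guaranteed simultaneously. For infinitely many steps, an optimal policy always exists and its ratio is the limit of the finite ones. The convergence is geometric if the sizes are eventually periodic. When all blocks are large, the optimal ratio has a closed form, up to a relative error $O(1/\min k_n)$. The main result is Theorem (1.10).

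## 1. Backgrounds and Main Results

We begin with the search problem and what is known about it. Integers $k_1\ge2$ and $k_2,k_3,\ldots\ge1$, the *block sizes*, are given in advance.

**(1.1) Definition.** A function $f$ on $[0,\Lambda]$ is *unimodal* if, for some $c_f$, it increases strictly on $[0,c_f]$ and decreases strictly on $[c_f,\Lambda]$. A *policy* $\mathscr P$ is a deterministic rule which at step $n$ chooses $k_n$ test points, using all earlier points and values. Its *error* is
$$\delta(\mathscr P,n)=\sup_f|c_f-c_f(\mathscr P,n)|,$$
where $c_f(\mathscr P,n)$ is a best point among those tested in the first $n$ steps.

Put $i_n=\lceil k_n/2\rceil$ and
$$c(2i-1)=\begin{pmatrix}0&i\\1&i\end{pmatrix},\qquad c(2i)=\begin{pmatrix}1&i\\0&i+1\end{pmatrix},$$
$$(P_n,Q_n)=(1,0)\,c(k_1)\cdots c(k_n),\qquad L_n=P_n+2Q_n.\tag{1.2}$$

**(1.3) Theorem** (Hong; see [5, Theorem (1.11)]). *On $[0,1]$, the least value of $\delta(\mathscr P,n)$ is $1/L_n$.*

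This extends Kiefer's theorem on Fibonacci search [8]. For block search with a fixed number of steps, see also [1, 4, 7, 9].

The policy attaining $1/L_n$ depends on $n$. When $n$ is unknown, one may use the golden block search of Avriel and Wilde [2]. Hong [6] found a policy that is optimal at infinity whenever infinitely many blocks are odd. Optimality at infinity does not control the early steps, whereas the next criterion controls every step.

**(1.4) Definition** (cf. [5]). For $N\le\infty$, the *accuracy* of a policy on $[0,1]$ is
$$\delta_N(\mathscr P)=\sup_{n\le N}L_n\,\delta(\mathscr P,n).$$
Let $\delta_N^*$ be its infimum over all policies. A policy attaining $\delta_N^*$ is *optimal in the general sense*.

The policies we construct retain, after each step, a best tested point and the interval between its neighbours. The next tests and the retained point cut this interval into *gaps*.

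**(1.5) Definition.** A policy is *basic* [5] if at every step the gaps alternate between two lengths. We call it *semi-basic* if this holds at the first step, and at later steps holds separately on each side of the retained point, except that the two gaps adjoining that point may be shortened.

The earlier results on Definition (1.4) concern constant block sizes and restricted classes of policies. For $N=\infty$, the best symmetric policy with one test per step and the best basic policy for constant even blocks are quoted in [5, Theorems (1.8) and (1.13)]. Chen and Huang [5, Theorem (1.15)] found the best basic policy for constant odd blocks of size at least $3$. They closed their introduction with the problem of arbitrary $\{k_n\}$.

We treat that problem over all policies. It is convenient to allow arbitrary weights as well.

**(1.6) Definition.** Given *tolerances* $\varepsilon_1,\dots,\varepsilon_N>0$, a length $\Lambda>0$ is *searchable* if some policy on $[0,\Lambda]$ has $\delta(\mathscr P,n)\le\varepsilon_n$ for all $n\le N$.

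Let $\ell_r(x,y)=\lceil r/2\rceil x+\lfloor r/2\rfloor y$, the sum of the first $r$ terms of $x,y,x,y,\dots$. For a compact set $Z\subset[0,\infty)^2$ and $r,s\ge1$, put
$$\begin{aligned}
h_r(x)&=\max_{(p,q)\in Z}\{\min(x,p)+\ell_{r-1}(q,p)\},\\
\bar h_s(y)&=\max_{(p,q)\in Z}\{\min(y,q)+\ell_{s-1}(p,q)\},
\end{aligned}\tag{1.7}$$
and $\Phi^Z_{r,s}(x,y)=(h_r(x),\bar h_s(y))$.

For $N<\infty$ we define lists of points backwards. The list $\Gamma_N$ has the single entry $(\varepsilon_N,\varepsilon_N)$. Given $\Gamma_n$ with $n\ge2$, form the concatenation
$$\Gamma^\circ_{n-1}=\Phi^{\Gamma_n}_{1,k_n+1}(\Gamma_n)\ \ \Phi^{\Gamma_n}_{2,k_n}(\Gamma_n)\ \cdots\ \Phi^{\Gamma_n}_{k_n+1,1}(\Gamma_n).\tag{1.8}$$
Then $\Gamma_{n-1}$ is obtained by *truncation*: every coordinate exceeding $\varepsilon_{n-1}$ is replaced by $\varepsilon_{n-1}$. Finally,
$$\Lambda_N=\max_{(x,y)\in\Gamma_1}\ell_{k_1+1}(x,y).\tag{1.9}$$

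These lists can contain exponentially many undominated points. The substance of the main result is that (1.9) can nevertheless be evaluated quickly.

**(1.10) Theorem.** *Let $N<\infty$, and let the block sizes and tolerances be arbitrary.*

*i) A length $\Lambda$ is searchable if and only if $\Lambda\le\Lambda_N$. It is then searchable by a semi-basic policy.*

*ii) For rational tolerances, $\Lambda_N$ can be computed exactly in time polynomial in the binary length of $(k_n,\varepsilon_n)_{n\le N}$. So can each step of a semi-basic policy searching $[0,\Lambda_N]$, a step being described by its gap lengths and their multiplicities.*

*iii) For $\varepsilon_n=1/L_n$ we have $\delta^*_N=1/\Lambda_N$. Thus $\delta_N^*$, and a policy optimal in the general sense among all policies, are computable in time polynomial in $\sum_{n\le N}\log(k_n+1)$.*

**(1.11) Theorem.** *For every infinite sequence of block sizes, $\delta_N^*\uparrow\delta^*_\infty\le2$, and $\delta_\infty^*$ is attained by a semi-basic policy. If the sequence is eventually periodic, then $\delta^*_\infty-\delta^*_N\le C\theta^N$, where $C<\infty$ and $\theta<1$ depend on the sequence.*

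Hence, for a fixed eventually periodic sequence, $\delta_\infty^*$ is computable to within $2^{-d}$ in time polynomial in $d$. For a general infinite sequence we obtain $\delta^*_\infty$ as a limit only. When the blocks are large, however, there is an approximate closed form. Let $g_1=k_1+1$ and $g_n=k_n+2$ for $n\ge2$; these are the numbers of gaps.

**(1.12) Theorem.** *Let $N\le\infty$, $\kappa=\min_{n\le N}i_n$, and*
$$\pi=\prod_{n\le N,\ g_n\ \mathrm{odd}}\frac{g_n-1}{g_n+1}.$$
*Then*
$$1-\frac2\kappa\ \le\ \frac{2}{(1+\pi)\,\delta^*_N}\ \le\ 1+\frac3\kappa .$$

So for large blocks, the price of not knowing when to stop is about $2/(1+e^{-T})$, where $T=\sum_{k_n\text{ odd}}2/k_n$. In particular, the bound $2$ in Theorem (1.11) is best possible. Also, no rate of convergence holds there for all sequences. Take blocks of size $2i$ up to step $N$ and of size $2i-1$ afterwards, with $i$ large. Then $\delta^*_N$ is near $1$ and $\delta^*_\infty$ is near $2$.

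Basic policies do not suffice in these results.

**(1.13) Example.** Let $N=2$ and $(k_1,k_2)=(2,4)$, so $L_1=3$ and $L_2=11$. For $\varepsilon_n=1/L_n$,
$$\Gamma_1=(\tfrac1{11},\tfrac13),\ (\tfrac2{11},\tfrac13),\ (\tfrac3{11},\tfrac3{11}),\ (\tfrac13,\tfrac2{11}),\ (\tfrac13,\tfrac1{11}).$$
Hence $\delta_2^*=33/28$. An optimal policy tests $11/28$ and $17/28$. It then cuts the longer side of the retained point into four equal parts and the shorter side into two.

Every basic policy has $\delta_2\ge6/5$. Otherwise its first gaps $\alpha,\beta,\alpha$ satisfy $\alpha<2/5$, so $\beta>1/5$. The length $\alpha+\beta=1-\alpha$ is then cut into six alternating gaps, each shorter than $6/55$, so $\alpha>19/55$. Thus $\alpha$ takes four gaps and $\beta$ takes two. This gives $\alpha=2\beta$, that is, $\alpha=2/5$, a contradiction.

Section 2 collects the properties of sequences of gaps. Section 3 proves Theorem (1.10) i) and describes the idea for ii). The geometric lemmas are in Section 4, and the proof of Theorem (1.10) is finished in Section 5. Sections 6 and 7 prove Theorems (1.11) and (1.12).

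## 2. Properties of Chains

All points lie in $[0,\infty)^2$ and are compared coordinatewise. Write ${\downarrow}Z$ for the set of points dominated by a point of $Z$. A nonempty compact set $S$ is *admissible* if $S={\downarrow}S$ and $S$ is symmetric under $(x,y)\mapsto(y,x)$. It is *proper* if, in addition, each of its points is dominated by a point of $S$ with both coordinates positive.

**(2.1) Definition.** An *$S$-chain* is a sequence $d_1,d_2,\dots$ of at least two numbers, with $(d_j,d_{j+1})\in S$ for every adjacent pair. Its *split at $r$* is the point $(\sum_{j\le r}d_j,\sum_{j>r}d_j)$. Let $T_kS$ be the set of splits at $r=1,\dots,k+1$ of $S$-chains with $k+2$ terms.

Multiplying either part of a chain by a factor in $[0,1]$ gives a chain. Hence $T_k$ preserves admissibility. It is monotone and homogeneous, and by compactness it commutes with decreasing intersections.

**(2.2) Lemma.** *Let $S={\downarrow}Z$, with $Z$ nonempty, compact and symmetric.*

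*i) For $r\ge2$, the largest sum of an $S$-chain with $r$ terms is $H_r:=\max_Z\ell_r$.*

*ii) For $r+s=k+2$, the splits at $r$ of the $S$-chains with $k+2$ terms form the set ${\downarrow}\Phi^Z_{r,s}(Z)$. Each is dominated by the split of an $S$-chain*
$$\ldots,p,q,\min(x,p)\ \big|\ \min(y,q'),p',q',\ldots\tag{2.3}$$
*with $(x,y),(p,q),(p',q')\in Z$.*

*Proof.* In a chain $d_1,\dots,d_r$, choose an adjacent pair with the largest sum. Let $p$ be its term of odd index and $q$ its term of even index. Any run of $2j$ consecutive terms has sum at most $j(p+q)$.

If $r$ is odd, deleting $p$ from $d_1,\dots,d_r$ leaves two runs of even length. If $r$ is even, deleting $q$ from $d_2,\dots,d_r$ does the same. So in both cases
$$d_1+\dots+d_r\le\ell_r(p,q),\qquad d_2+\dots+d_r\le\ell_{r-1}(q,p).$$
The first inequality proves i), since alternating sequences are chains. Together, the two show that $d_1\le x$ implies
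$$d_1+\dots+d_r\le\min(x,p)+\ell_{r-1}(q,p)\le h_r(x).$$

Now take a chain with $k+2$ terms, and choose $(x,y)\in Z$ dominating $(d_r,d_{r+1})$. Read the left part backwards and the right part forwards. Their sums are at most $h_r(x)$ and $h_s(y)=\bar h_s(y)$; for a part with one term this is immediate. Conversely, the maximizers in (1.7) give a chain (2.3) whose split is $\Phi^Z_{r,s}(x,y)$. ∎

If $S$ is proper, the three points in (2.3) can be replaced by positive points of $S$ dominating them. Therefore $T_kS$ is proper, and so is its intersection with any square $[0,\varepsilon]^2$, $\varepsilon>0$.

The next lemma contains Hong's matrix inequality; see [5, (4.2)]. Put $U(S)=\max_Sx$ and $V(S)=\max_S(x+y)$, so that $V\le2U$.

**(2.4) Lemma.** *Let $S$ be admissible.*

*i) We have $(U(T_kS),V(T_kS))^{\mathsf T}\le c(k)\,(U(S),V(S))^{\mathsf T}$.*

*ii) If $(x,y)\in S$ and $x\ge y$, then the split at $k+1$ of the $k+2$ terms $x,y,x,\dots$ is a point $(x',y')\in T_kS$ with*
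$$y'\le x\le x',\qquad (x',x'+y')^{\mathsf T}=c(k)\,(x,x+y)^{\mathsf T}.$$

*Proof.* A run of $2j$ terms has sum at most $jV$, and a run of $2j+1$ terms has sum at most $U+jV$. Apply this to $k+1$ and to $k+2$ terms. For the chain in ii), the same computation holds with equality, with $x$ and $x+y$ in place of $U$ and $V$. ∎

We shall also use $M_n=P_n+Q_n$, with $P_0=M_0=1$. By (1.2),
$$M_n=\begin{cases}(i_n+1)M_{n-1}-P_{n-1},&k_n\text{ odd},\\(i_n+1)M_{n-1},&k_n\text{ even},\end{cases}\tag{2.5}$$
and
$$P_n\le M_{n-1},\qquad Q_n\ge i_nM_{n-1},\qquad L_n=2M_n-P_n.\tag{2.6}$$
If $k_n$ is even, then $P_n=P_{n-1}$.

## 3. The Searchable Lengths. The Idea of the Main Proof

For $N<\infty$, define
$$S_N^N=[0,\varepsilon_N]^2,\qquad S^N_{n-1}=[0,\varepsilon_{n-1}]^2\cap T_{k_n}S^N_n.\tag{3.1}$$
By Lemma (2.2) and induction, $\Gamma_n$ is symmetric as a set, $S_n^N={\downarrow}\Gamma_n$, and $S_n^N$ is proper.

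**(3.2) Lemma.** *Every searchable length is at most $\Lambda_N$.*

*Proof.* Fix a policy meeting the tolerances. Call a history *regular* if the tested values, read from left to right, increase strictly to a unique best point $c$ and then decrease strictly. Let $[c-x,c+y]$ be the interval between the tested neighbours of $c$. Where a neighbour is missing, use the end of $[0,\Lambda]$. Call $(x,y)$ the *state*.

Every interior point of this interval is the maximizer of a piecewise linear unimodal function agreeing with the history. Hence a regular history of $n$ steps has $x,y\le\varepsilon_n$.

We show by backward induction that its state lies in $S^N_n$. This is clear for $n=N$. Consider a regular history of $n-1$ steps. Call a point a *candidate* if it is $c$, or if it is a newly tested point not separated from $c$ by an earlier test.

The candidates cut $[c-x,c+y]$ into at most $k_n+2$ gaps. An outer gap is zero if a candidate is an end of $[0,\Lambda]$. For any candidate, the new values can be assigned so that the history stays regular and that candidate is best. The new state is the pair of gaps adjoining it.

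By induction, the gaps therefore form an $S_n^N$-chain. Append zeros, if necessary, to obtain $k_n+2$ terms. Then $(x,y)$ is a split of this chain, so $(x,y)\in S^N_{n-1}$.

At the first step, the same argument gives an $S^N_1$-chain with $k_1+1$ terms and sum $\Lambda$. Lemma (2.2) i) now gives $\Lambda\le\Lambda_N$. ∎

**(3.3) Lemma.** *Let $N\le\infty$. Suppose that proper sets $S_n\subset[0,\varepsilon_n]^2$ satisfy $S_{n-1}\subset T_{k_n}S_n$. Then every positive $\Lambda\le\max_{S_1}\ell_{k_1+1}$ is searchable by a semi-basic policy.*

*Proof.* Take a positive maximizer of $\ell_{k_1+1}$ on $S_1$. Shrink its alternating chain to total length $\Lambda$, and use the terms as the first gaps.

After each step, retain a best dividing point and its two adjoining gaps. These gaps cover $c_f$, and after step $n-1$ they form a positive point of $S_{n-1}$. By Lemma (2.2) and properness, this point is dominated by the split of an $S_n$-chain (2.3) with positive terms. Shrink the two parts separately to fit the two sides of the retained point. This defines $k_n$ distinct new tests, and each possible new pair of gaps lies in $S_n$.

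The error is thus at most $\varepsilon_n$. Ties cause no difficulty: two best tested points are neighbours, and $c_f$ lies between them. ∎

These two lemmas prove Theorem (1.10) i). Rescaling gives $\delta_N^*=1/\Lambda_N$ for $\varepsilon_n=1/L_n$.

Part ii) faces two obstacles. First, the lists are long. If $k_n\equiv2$, $\varepsilon_N=1$ and the other tolerances are large, then $\Gamma_n$ contains all the points $(j,2^{N-n+1}-j)$ with $0<j<2^{N-n+1}$. Second, a list cannot be replaced by its convex hull, because taking hulls does not commute with truncation. In Example (1.13), convexifying before truncation would give the false value $\Lambda_2=29/33$.

We therefore convexify only between certain cuts. Each truncation requires two cuts in its own list. We shall prove that a cut in $\Gamma_{n-1}$ requires just *one* cut in $\Gamma_n$, although (2.3) involves three entries of $\Gamma_n$. So $O(N)$ cuts suffice in each list. The resulting hulls may still have many vertices. But each is assembled from a few affine images of pieces of the hulls at the next level, and can be stored in that form.

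## 4. Hulls of Staircases

**(4.1) Definition.** A *staircase* is a nonempty finite list of points in which $x$ is nondecreasing and $y$ is nonincreasing. A *form* is a function $\alpha x+\beta y$ with $\alpha,\beta\ge0$. Two finite sets are *equivalent*, written $Z\sim Z'$, if every form has the same maximum on both.

Put $\varphi_t=tx+(1-t)y$. The *hull* of $Z$ is the list, in order of increasing $x$, of the points that uniquely maximize some $\varphi_t$, $0<t<1$, on the set $Z$. A list equal to its hull is *convex*.

A set is equivalent to its hull, and equivalent sets have the same hull. Equivalence is preserved by unions and by affine maps with nonnegative linear part. The edges of a convex list have negative, strictly decreasing slopes. We use repeatedly that if $z$ precedes $z'$ in a staircase, then
$$\varphi_t(z')-\varphi_t(z)\quad\text{is nondecreasing in }t.\tag{4.2}$$

The following lemma uses the idea of pooling adjacent violators [3].

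**(4.3) Lemma.** *Let $\psi_1,\dots,\psi_m$ be forms and $Z=(z_a)$ a staircase. Then*
$$\max_{a_1\le\dots\le a_m}\sum_j\psi_j(z_{a_j})$$
*depends only on the forms and the equivalence class of $Z$.*

*Proof.* Discard the zero forms, and write $\psi_j$ as a positive multiple of $\varphi_{t_j}$.

Suppose that $t_j\ge t_{j+1}$ for some $j$. If $\psi_j(z_{a_{j+1}})\ge\psi_j(z_{a_j})$, move $a_j$ up to $a_{j+1}$. Otherwise, (4.2) gives $\psi_{j+1}(z_{a_j})>\psi_{j+1}(z_{a_{j+1}})$, and we move $a_{j+1}$ down to $a_j$. Neither move decreases the sum. So $\psi_j$ and $\psi_{j+1}$ may be replaced by their sum, and induction on $m$ applies.

If $t_1<\dots<t_m$, then by (4.2) the last maximizers of $\psi_1,\dots,\psi_m$ occur in this order. The maximum is then $\sum_j\max_Z\psi_j$. ∎

Here is the key lemma.

**(4.4) Lemma.** *Let $Z=Z_1\cdots Z_\mu$ and $K=K_1\cdots K_\mu$ be staircases, each divided into consecutive nonempty cells, with $Z_j\sim K_j$ for every $j$. Then, for all $r,s$ and $j$,*
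$$\Phi^Z_{r,s}(Z_j)\sim\Phi^K_{r,s}(K_j).$$

*Proof.* By (1.7), the maximum of a form on $\Phi^Z_{r,s}(Z_j)$ is the maximum of
$$\alpha\{\min(x,p)+\ell_{r-1}(q,p)\}+\beta\{\min(y,q')+\ell_{s-1}(p',q')\}\tag{4.5}$$
over $(x,y)\in Z_j$ and $(p,q),(p',q')\in Z$.

Fix the cells containing the three entries. Fix also an order of their positions, equality allowed, that is consistent with the order of the cells. Now $\min(x,p)$ is the first coordinate of the earlier of the two entries concerned. Likewise $\min(y,q')$ is the second coordinate of the later one.

Hence (4.5) is a sum of three forms, one evaluated at each entry. These forms depend only on $\alpha,\beta,r,s$ and the chosen order. The maximization separates over the cells, and within a cell it has the shape of Lemma (4.3). Its value is therefore the same for $Z$ and $K$. Take the maximum over all choices of cells and order. ∎

The remaining lemmas concern long integer lists whose entries are read on request. A *bisection* is a binary search over positions.

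Along a convex list, a nonzero form first increases strictly and then decreases strictly, with at most one tie at the top. Either phase may be empty. So its maximum, and the places where it crosses a given value, are found by bisection.

**(4.6) Lemma.** *i) Let $A$ be convex and let $\Phi$ be an affine map such that $\Phi(A)$ is a staircase. The hull of $\Phi(A)$ is either the hull of its two ends, or is $\Phi(A)$ with possibly its first and last entries removed. It can be found by reading at most four entries.*

*ii) Let $A,B$ be convex lists such that $AB$ is a staircase. The hull of $AB$ is an initial part of $A$ followed by a final part of $B$, either of which may be empty. These parts are found by two nested bisections each.*

*Proof.* i) If $\Phi$ has positive determinant, the edges of the image still turn strictly clockwise. Their directions lie between rightward and downward. Remove the first entry if the first edge is horizontal, and the last entry if the last edge is vertical. What remains is the hull.

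If the determinant is negative or zero, the image turns counterclockwise or is collinear. Every form then attains its maximum at an end.

ii) This is the usual search for a bridge between two hulls; cf. [10]. If $A$ and $B$ share an entry, delete it from $B$; if this empties $B$, we are done. By (4.2), the continuous function
$$G(t)=\max_B\varphi_t-\max_A\varphi_t$$
is nondecreasing. It can be evaluated by bisection.

Each entry of $A$ is the unique maximizer on $A$ for $t$ in an interval $(t^-,t^+)$ determined by its neighbours. These intervals increase along $A$. The entry belongs to the hull of $AB$ exactly when $G(t^-)<0$. Similarly, an entry of $B$ belongs to it exactly when $G(t^+)>0$. Both conditions are monotone in the position. ∎

**(4.7) Lemma.** *Let the staircase $K$ be a concatenation of $\mu$ convex lists. For given $r,s$, each of these lists can be divided into at most $20$ intervals on each of which $\Phi^K_{r,s}$ agrees with an affine map. The intervals and maps are found by $O(\mu)$ bisections.*

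*Proof.* At the entry $(x_a,y_a)$,
$$h_r(x_a)=\max\Big\{\max_{b\le a}\ell_r(x_b,y_b),\ \ x_a+\max_{b\ge a}\ell_{r-1}(y_b,x_b)\Big\}.\tag{4.8}$$
First find the maxima of the two forms on each of the $\mu$ lists.

On one convex list, the first term in braces is constant, then equal to $\ell_r(x_a,y_a)$, then constant; some of these phases may be empty. The second term is successively $x_a$ plus a constant, $\ell_r(x_a,y_a)$, and $x_a$ plus a constant. Their common refinement has at most five intervals.

Both terms are at least $\ell_r(x_a,y_a)$. So where one equals this quantity, the other is the maximum. On any other interval we compare a constant with $x_a$ plus a constant. This needs at most one further division, since $x_a$ is monotone.

Thus on each of at most ten intervals, $h_r$ has one of the expressions $C$, $x+C$, $\ell_r(x,y)$. Treat $\bar h_s$ symmetrically and take the common refinement. ∎

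## 5. Proof of Theorem (1.10)

It remains to prove ii). Clearing denominators, we may assume that the tolerances are integers. "Polynomial" will refer to the length of the input. The case $N=1$ is immediate.

**(5.1) Lemma.** *If $K$ is a staircase equivalent to a symmetric set, then the list*
$$\Phi^K_{1,k+1}(K)\ \Phi^K_{2,k}(K)\cdots\Phi^K_{k+1,1}(K)$$
*is a staircase. In particular, all the lists $\Gamma_n^\circ$ and $\Gamma_n$ are staircases.*

*Proof.* The functions $h_r$ and $\bar h_s$ are nondecreasing, so each of the $k+1$ parts is a staircase. By the assumed symmetry,
$$H_r:=\max_K\ell_r(p,q)=\max_K\ell_r(q,p).$$
By (1.7), $h_r\le H_r\le h_{r+1}$ and $\bar h_s\le H_s\le\bar h_{s+1}$ everywhere. So consecutive parts fit together. Finally, truncation preserves staircases. ∎

The list $\Gamma_n$ has $m_n=\prod_{j=n+1}^N(k_j+1)$ entries, which we number from $0$. We call the $r$-th part of (1.8) the *$r$-th copy*. The image of entry $a$ in that copy has position $(r-1)m_n+a$.

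A *cut* at level $n$ is an integer $e\in[0,m_n]$. It separates the positions below $e$ from the others. For $n<N$, the two *critical cuts* are the number of entries of $\Gamma_n^\circ$ with $x\le\varepsilon_n$ and the number with $y>\varepsilon_n$.

On an interval not divided by the critical cuts, truncation agrees with one of the affine maps
$$(x,y)\mapsto(x,y),\quad(\varepsilon_n,y),\quad(x,\varepsilon_n),\quad(\varepsilon_n,\varepsilon_n).\tag{5.2}$$

**(5.3) Proposition.** *Let $n<N$, and suppose that the critical cuts at levels $n+1,\dots,N-1$ are known. Then the maximum of an integer form of polynomial size, over any interval of positions in $\Gamma^\circ_n$, can be computed in polynomial time.*

*Proof.* a) *The cuts.* Let $E_n$ consist of $0$, $m_n$ and the two cuts bounding the given interval. For $j>n$, let $E_j$ consist of $0$, $m_j$, the residues modulo $m_j$ of the elements of $E_{j-1}$, and the critical cuts at level $j$ if $j<N$.

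Each $E_j$ has $O(N)$ elements and divides level $j$ into *cells*. By construction, a cell at level $j-1$ meets each copy in the image of a union of cells of level $j$.

b) *The representation.* For $j>n$, let $K^{(j)}$ be the concatenation of the hulls of the cells of $\Gamma_j$. Define $K^{(n)}$ in the same way from $\Gamma_n^\circ$. Each $K^{(j)}$ is a sublist of the corresponding list, and $K^{(N)}$ is a single point.

We store $K^{(j-1)}$ as a table of *segments*, together with the boundaries of its cells. A segment is an interval of positions in $K^{(j)}$ and an affine map to be applied to the entries there.

To read an entry, follow its position through the tables down to level $N$, and then apply the recorded maps. This takes at most $N$ table look-ups.

c) *Only four copies matter in a cell.* Put $k=k_j$ and $H=\max_{\Gamma_j}\ell_{k+2}$. By Lemma (2.2), all entries of $\Gamma^\circ_{j-1}$ satisfy $x+y\le H$. Every copy contains an entry with $x+y=H$, since a chain of sum $H$ may be split at any $r$.

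Suppose that a cell meets the copies $r_1,\dots,r_2$, with $r_2-r_1\ge4$. It contains the whole of copies $r_1+1$ and $r_2-1$. Choose in each of these an entry with $x+y=H$. Every entry between the two is dominated by a point of the line segment joining them. So we may discard the copies with $r_1+1<r<r_2-1$ without changing the hull of the cell.

d) *The inductive step.* Suppose that $K=K^{(j)}$ has been stored, and fix a cell at level $j-1$. By a) and c), its part of $\Gamma^\circ_{j-1}$ is equivalent to a concatenation of $O(N)$ lists $\Phi^{\Gamma_j}_{r,s}(Z)$, where $Z$ is a cell of $\Gamma_j$.

By Lemma (4.4), each of these can be replaced by $\Phi^K_{r,s}(Z')$, where $Z'$ is the hull of $Z$. By Lemma (5.1), the new concatenation is still a staircase.

Lemma (4.7) divides it into $O(N)$ affine images of convex sublists of $K$. Find the hull of each by Lemma (4.6) i), and merge these hulls from left to right by Lemma (4.6) ii). Merging only deletes entries from the ends of lists, so it does not increase the number of segments. We obtain the hull of the cell of $\Gamma^\circ_{j-1}$, stored in $O(N)$ segments.

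If $j-1>n$, apply the map (5.2) belonging to this cell and use Lemma (4.6) i) once more. This gives the hull of the cell of $\Gamma_{j-1}$, because the maps (5.2) preserve equivalence. Doing this for every cell gives the table of $K^{(j-1)}$.

e) *The cost.* Each table has $O(N^2)$ segments and is built by $O(N^2)$ bisections, nested at most two deep. Positions are bounded by $m_1$. The coordinates and coefficients used in passing from level $j$ to level $j-1$ are integers bounded by $(k_j+2)\max_l\varepsilon_l$. The parameters $t^\pm$ in Lemma (4.6) are ratios of integers of comparable size. So the whole construction is polynomial.

The given interval is a cell at level $n$. One last bisection on its hull finds the required maximum. ∎

*Completion of the proof.* Applied to an interval with one position, Proposition (5.3) evaluates any entry of $\Gamma_n^\circ$. Since this list is a staircase, bisection finds its critical cuts. We can therefore compute the critical cuts successively for $n=N-1,\dots,1$.

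Once they are known, we can maximize a form over any interval of $\Gamma_n$. Divide the interval at the critical cuts, and apply (5.2) and Proposition (5.3) to each part. A maximizing position is found by repeatedly halving the interval. In particular, we obtain $\Lambda_N$ and a maximizer in (1.9), and hence the first step of the policy.

At step $n\ge2$, let $(x,y)\in S^N_{n-1}$ be the current pair of gaps. Find the first entry of $\Gamma_{n-1}$ whose first coordinate is at least $x$. This entry dominates $(x,y)$. Its position gives a copy $r$ and an entry $a$ of $\Gamma_n$.

By (4.8) and its mirror image, four interval maximizations give the points $(p,q)$ and $(p',q')$ of the chain (2.3) for this entry. Shrink the two parts as in Lemma (3.3). Each new gap is one of the current gaps multiplied by a rational number of polynomial size, so all lengths keep polynomial size over the $N$ steps. This proves ii).

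Finally, $L_n\le2\prod_{j\le n}(i_j+1)$ by (2.5) and (2.6). So iii) follows from i) and ii). ∎

## 6. Optimal Policy for Infinitely Many Steps

From now on, $\varepsilon_n=1/L_n$. The sets $S_n^N$ decrease as $N$ increases. Put $S_n=\bigcap_{N\ge n}S_n^N$. By compactness,
$$S_{n-1}=[0,\varepsilon_{n-1}]^2\cap T_{k_n}S_n,\qquad \Lambda_N\downarrow\Lambda_\infty:=\max_{S_1}\ell_{k_1+1}.\tag{6.1}$$

**(6.2) Lemma.** *We have $\Lambda_\infty\ge1/2$, and every $S_n$ is proper.*

*Proof.* Start from $x_N=y_N=1/(2L_N)$, and apply Lemma (2.4) ii) backwards to obtain points $(x_n,y_n)$. The quantity $P_nx_n+Q_n(x_n+y_n)$ is constant and equals $1/2$. Hence $L_nx_n\le2M_nx_n\le1$, and $(x_n,y_n)\in S_n^N$. Its value at $n=1$ is $\ell_{k_1+1}(x_1,y_1)$, so $\Lambda_N\ge1/2$. It follows from (6.1) that no $S_n$ is $\{(0,0)\}$.

Properness passes from $S_n$ to $S_{n-1}$, so it suffices to prove it for infinitely many indices. Let $(x,y)$, with $x\ge y$, maximize $\ell_{k_n+1}$ on $S_n$. Then $x>0$, and the point $(x',y')$ of Lemma (2.4) ii) has $x'\ge U(S_{n-1})$. If $y'>0$, then $S_{n-1}$ contains a positive point with first coordinate $U(S_{n-1})$, and so it is proper.

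When $k_n$ is odd, $y'=x>0$. This settles the case of infinitely many odd blocks.

Suppose instead that $k_n$ is even for all $n>n_0$. Splitting chains of equal terms in the middle shows, by (2.5), that
$$\Big(\frac1{2M_n},\frac1{2M_n}\Big)\in S_n\qquad(n\ge n_0).\tag{6.3}$$
Thus $x'\ge(2i_n+1)/(2M_n)$. If $y'=y=0$, then $x'\le(i_n+1)/L_n$, which forces $L_n/(2M_n)\le2/3$. But $P_n$ is eventually constant and $M_n\to\infty$, so $L_n/(2M_n)\to1$. Hence $y'>0$ for all large $n$. ∎

*Proof of Theorem (1.11).* By Lemmas (3.3) and (6.2), some semi-basic policy has accuracy at most $1/\Lambda_\infty=\lim_N\delta^*_N\le2$. No policy has smaller accuracy, since $\delta_\infty(\mathscr P)\ge\delta_N^*$ for every $N$. This proves the first assertion.

Now let the block sizes be periodic for $n>n_0$, and let $N$ be large. By homogeneity and (6.1),
$$S^N_n\subset\sigma S_n\ \text{ for some }n\le N,\ \sigma\ge1\quad\Longrightarrow\quad\Lambda_N\le\sigma\Lambda_\infty.\tag{6.4}$$
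We shall find such a $\sigma=1+O(\theta^N)$. The constant $\theta<1$ may increase from line to line.

(I) If the period contains only even blocks, (6.3) gives (6.4) with $n=N$ and $\sigma=2M_N/L_N=1+O(2^{-N})$.

(II) Suppose that the period contains an odd block. The product of the matrices over one period is then positive, except possibly in its upper left entry. So, with $\tau$ twice the period, the matrices
$$A_n=c(k_{n+1})\cdots c(k_{n+\tau}),\qquad n\ge n_0,$$
are positive. Let $\lambda$ be the Perron root of $A_{n_0}$.

The cone $0\le u\le v\le2u$ is invariant under every $c(k)$, so it contains the Perron vector. Hence there are positive vectors $\xi_n=(u_n,v_n)^{\mathsf T}$ in this cone with
$$\xi_{n-1}=c(k_n)\xi_n,\qquad\xi_n=\lambda\xi_{n+\tau}.$$
We have $L_{n+j\tau}=(P_n,Q_n)A_n^j(1,2)^{\mathsf T}$. By Perron's theorem, $L_nu_n$ converges geometrically to a positive limit along each residue class modulo $\tau$. Scale the $\xi_n$ so that the largest limit is $1$, and let $\mathcal R$ be a class with this limit.

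Put $\alpha_n=U(S_n^N)/u_n$ and $\beta_n=V(S_n^N)/v_n$. For $n\in\mathcal R$ with $n\le N$,
$$\alpha_n\le\frac1{L_nu_n}=1+O(\theta^n),\qquad\beta_n\le2\alpha_n.$$
If also $n+\tau\le N$, Lemma (2.4) i) gives
$$\beta_n\le\gamma\alpha_{n+\tau}+(1-\gamma)\beta_{n+\tau},$$
where $\gamma=(A_n)_{21}u_{n+\tau}/v_n\in(0,1)$ does not depend on $n\in\mathcal R$.

Iterate this from the first $n'\in\mathcal R$ beyond $N/2$. We obtain $\alpha_{n'},\beta_{n'}\le\sigma_1$ with $1\le\sigma_1=1+O(\theta^N)$. By Lemma (2.4) i), the same bounds hold for $n_0\le n\le n'$. Choose $m\in(n'-\tau,n']$ with $k_m$ odd.

On the other hand, $\sigma_2:=\sup_{n\ge m}L_nu_n$ satisfies $1\le\sigma_2=1+O(\theta^N)$. By Lemma (2.4) ii),
$$(u_n,v_n-u_n)\in\sigma_2S_n\qquad(n\ge m).$$

Since $k_m$ is odd, every split of a chain with $k_m+2$ terms has one part with $2j$ terms and one with $2j'+1$ terms. So every point of $T_{k_m}S^N_m$ is dominated, up to symmetry, by $\sigma_1(jv_m,\ u_m+j'v_m)$. This is $\sigma_1$ times a split of the chain $u_m,v_m-u_m,\dots,u_m$. Therefore $S^N_{m-1}\subset\sigma_1\sigma_2S_{m-1}$, and (6.4) applies. ∎

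## 7. Proof of Theorem (1.12)

By Theorem (1.11), it suffices to take $N<\infty$. Put $\rho_n=i_n/(i_n+1)$ if $g_n$ is odd, and $\rho_n=1$ otherwise. Then $\pi=\prod_{n\le N}\rho_n$.

With $\eta=1/(\kappa+1)$, (2.6) gives, for $1\le n\le N$,
$$P_n\le\eta M_n,\qquad(2-\eta)M_n\le L_n\le2M_n,\qquad L_n\ge2\kappa M_{n-1}.\tag{7.1}$$
Note also that $M_1=i_1$ if $g_1$ is even, and $M_1=i_1+1$ if $g_1$ is odd. The theorem is the conjunction of the next two lemmas.

**(7.2) Lemma.** $2\Lambda_N\le(1+3/\kappa)(1+\pi)$.

*Proof.* Put $w_0=\Lambda_N$ and $w_n=M_nV(S_n^N)$ for $n\ge1$. Let $A=1/(2-\eta)$ and $B=A/(1-\eta)$. By (7.1), $M_nU(S_n^N)\le A$, and so $w_N\le2B$.

If $g_n$ is even, Lemma (2.4) i) and (2.5) give $w_{n-1}\le w_n$. If $g_n$ is odd, they give
$$w_{n-1}\le\frac{A+i_nw_n}{i_n+1-\eta},\qquad\text{that is,}\qquad w_{n-1}-B\le\frac{i_n}{i_n+1-\eta}\,(w_n-B).$$
For $n=1$, both statements follow directly from (1.9).

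By concavity, $i_n/(i_n+1-\eta)\le\rho_n^{1-\eta}$ and $\pi^{1-\eta}\le\pi+\eta$. Hence
$$\Lambda_N\le B(1+\pi^{1-\eta})\le B(1+\eta)(1+\pi).$$
Finally,
$$2B(1+\eta)=\frac{2(\kappa+1)(\kappa+2)}{\kappa(2\kappa+1)}\le1+\frac3\kappa.\qquad∎$$

**(7.3) Lemma.** $2\Lambda_N\ge(1-2/\kappa)(1+\pi)$.

*Proof.* We may assume that $\kappa\ge3$. Start from $x_N=y_N=1/L_N$. Given $(x_n,y_n)\in S_n^N$ with $x_n\ge y_n$ and $n\ge2$, let $r$ be the largest integer in $[1,k_n+1]$ with $\ell_r(x_n,y_n)\le1/L_{n-1}$. It exists because $L_n\ge L_{n-1}$. Put
$$x_{n-1}=\ell_r(x_n,y_n),\qquad y_{n-1}=\min\{x_{n-1},\ \ell_{g_n}(x_n,y_n)-x_{n-1}\}.$$
Then $(x_{n-1},y_{n-1})\in S^N_{n-1}$.

We first show that
$$M_nx_n\ge D:=\frac12-\frac1\kappa\qquad(1\le n\le N).\tag{7.4}$$
Let $W_n=M_nx_n+Q_ny_n$. We have $W_N\ge M_Nx_N\ge1/2$, and $M_{n-1}x_n\le1/(2\kappa)$ by (7.1).

If $r\le k_n$, the maximality of $r$ gives $x_{n-1}>1/L_{n-1}-x_n$. Hence
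$$W_{n-1}\ge M_{n-1}x_{n-1}\ge\frac12-\frac1{2\kappa}.$$
If $r=k_n+1$, Lemma (2.4) ii) gives $W_{n-1}=W_n$ and $y_{n-1}\le x_n$. So $W_n\ge\frac12-\frac1{2\kappa}$ for all $n$, and in this second case
$$M_{n-1}x_{n-1}\ge W_{n-1}-M_{n-1}x_n\ge D.$$
This proves (7.4).

Now put $w_n=M_n(x_n+y_n)$ for $n\ge1$, and $w_0=\ell_{g_1}(x_1,y_1)\le\Lambda_N$. By (2.5) and (7.4), the quantity $M_{n-1}\ell_{g_n}(x_n,y_n)$ equals $w_n$ if $g_n$ is even, and is at least $(D+i_nw_n)/(i_n+1)$ if $g_n$ is odd. For $n\ge2$ we have $x_{n-1}+y_{n-1}=\min\{2x_{n-1},\ell_{g_n}(x_n,y_n)\}$. Therefore, for all $n\ge1$,
$$w_{n-1}-D\ge\min\{D,\ \rho_n(w_n-D)\}.$$
Since $w_N\ge2D$, backward induction gives $w_0\ge D(1+\pi)$. ∎
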